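\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,times,cite,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\vol}{vol}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Ordinal Nash Games with Transitive Preferences:\\ An Exponential Lower Bound for Normal Cone Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under convexity, continuity and local non-satiation, the equilibria of an ordinal Nash game are the solutions of a variational inequality governed by the normal cone map of the preferences. We show that this reformulation can be exponentially costly, even for one player with a transitive preference. For $n\geq8$ and $\eps$ below an absolute constant, a randomized method that evaluates the normal cone map and compares strategies needs $(1/\eps)^{\Theta(n)}$ queries, in the worst case, to come within distance $\eps$ of an $\eps$-equilibrium on a product of two unit balls in $\R^n$. In contrast, $O(n\log(1/\eps))$ queries suffice if the preference is also complete, or if one may ask for hyperplanes separating points from strict upper contour sets.
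\end{abstract}

\section{Introduction and Motivation}

The reformulation of generalized Nash games as quasivariational inequalities is classical for concave utilities~\cite{Harker}, and normal cones extend it to quasiconcave ones~\cite{AD}. Bueno, Cotrina and Garc\'ia~\cite{BCG} carried it over to preferences without a utility representation. Their operator $N$ assigns to a strategy $x$ the normal cone, at $x$, of the set $U^s(x)$ of strictly better strategies. Under their hypotheses, $N$ determines the equilibria exactly, so it is natural to ask whether it can also be used to find them. The same authors gave a descent algorithm for one player in~\cite[Section~4.2]{BCG2}, but its assumption 2(d) makes the strict preference representable by a real function.

The answer is known in two extreme cases. For complete and transitive convex preferences, the centre of gravity method~\cite{Levin,Newman} needs $O(n\log(1/\eps))$ normal vectors in dimension $n$. Recently, Scheinberg and Xiong~\cite{SX} developed a utility-free complexity theory for this case, with polynomial upper and lower bounds under regularity assumptions. If transitivity is dropped, any variational inequality can be written as an ordinal game. The exponential lower bounds for Brouwer fixed points then apply, see Hirsch \emph{et al.}~\cite{HPV}, the randomized bounds in~\cite{CT,Bab}, and the Euclidean ones in~\cite{Rub,Attias}.

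Our subject is the case in between: preferences that are transitive but incomplete, such as Pareto orders. This class is easy in itself, since $O(n\log(1/\eps))$ hyperplanes separating a point $y$ from a set $U^s(x)$ are enough to find an $\eps$-equilibrium. The map $N$ supplies such hyperplanes only for $y=x$, and we prove that this restriction has an exponential price. Consider one player whose strategy set is a fixed product of two balls in $\R^n$, $n\geq8$, and whose preference is transitive and satisfies the hypotheses of all three theorems of~\cite{BCG}. In the worst case, a randomized method with $q$ queries comes within distance $\eps$ of an $\eps$-equilibrium with probability at most
\[
q^2(C\eps)^{(n-7)/24},
\]
where $C$ is an absolute constant (Theorem~\ref{main}). The method may query infeasible points, it receives the whole cone $N(x)$, and it may compare all the points it has queried. Thus, for small $\eps$, exhaustive search is optimal up to a constant factor in the exponent. If the method queries only feasible points and receives a single normal vector at each, the same bound holds for a player with a concave utility and a cost of switching (Theorem~\ref{switch}). We know of no earlier lower bound for normal cone queries that separates transitive convex preferences from complete ones.

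Section~\ref{sec:prel} describes the games and the methods. In Section~\ref{sec:main} we give the upper bounds, construct the hard preferences and deduce the lower bounds.

\section{Preliminaries}\label{sec:prel}

We write $|\cdot|$ for the Euclidean norm, $B(x,\eps)$ for a closed ball and $B^m$ for the closed unit ball of $\R^m$. Our games have one player and a constant constraint set $X\subset\R^n$, which is convex and compact with non-empty interior. The player has a preference $\succeq$ on $\R^n$, with asymmetric part $\succ$, and $U^s(x)=\{y\in\R^n: y\succ x\}$. A strategy $x\in X$ is an \emph{equilibrium} if $U^s(x)\cap X=\emptyset$. As in~\cite{BCG}, for $A\subset\R^n$ and any $y\in\R^n$ we put
\[
\mathscr N_A(y)=\{y^*\in\R^n:\inner{y^*}{z-y}\leq0\mbox{ for all }z\in A\},
\]
and we define
\[
N(x)=\mathscr N_{U^s(x)}(x),\qquad T(x)=\conv\{x^*\in N(x):|x^*|=1\}.
\]

We call $\succeq$ \emph{admissible} if
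\begin{enumerate}
\item $\succeq$ is reflexive and transitive;
\item $\succ$ is an open subset of $\R^n\times\R^n$;
\item $U^s(x)$ is convex and $x\in\cl(U^s(x))$, for all $x\in\R^n$.
\end{enumerate}
In this case Theorems 3.1, 3.2 and 3.6 of~\cite{BCG} apply. They show that equilibria exist, and that $x\in X$ is one if, and only if, some $x^*\in N(x)\setminus\{0\}$ satisfies $\inner{x^*}{y-x}\geq0$ for all $y\in X$. Whenever we construct an irreflexive and transitive relation $\succ$, the preference $\succeq$ is understood to be ``$\succ$ or $=$''.

Since there is no utility, accuracy is measured geometrically. A strategy $x\in X$ is an \emph{$\eps$-equilibrium} if there is no $y\in X$ with $B(y,\eps)\subset U^s(x)$. That is, no feasible improvement survives all errors of size $\eps$. For an admissible preference, the equilibria are the points which are $\eps$-equilibria for every $\eps>0$. Moreover, $B(y,\eps)\subset U^s(x)$ implies $\inner{x^*}{y-x}\leq-\eps$ for all $x^*\in T(x)$. Hence $x\in X$ is an $\eps$-equilibrium as soon as
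\begin{equation}\label{avi}
\mbox{some }x^*\in T(x)\mbox{ satisfies }\inner{x^*}{y-x}>-\eps\mbox{ for all }y\in X,
\end{equation}
so our lower bounds also apply to the approximate variational inequality~\eqref{avi}.

A \emph{normal cone method with $q$ queries} chooses $x_1,\dots,x_q\in\R^n$ one after another. After choosing $x_s$, it receives the cone $N(x_s)$ and the restriction of $\succeq$ to $\{x_1,\dots,x_s\}$. Each query is an arbitrary measurable function of a random seed and the previous answers. The method \emph{succeeds} if some $x_s$ is within distance $\eps$ of an $\eps$-equilibrium. A final output, if there is one, counts as a query.

We will use a standard estimate on the sphere.

\begin{proposition}\label{ball}
Let $\xi$ be uniformly distributed on the unit sphere of $\R^d$, let $E$ be a subspace of dimension at most $j<d$, and let $\rho>0$. Then $\Pr(\dist(\xi,E)\leq\rho)\leq2^{d/2}\rho^{d-j}$.
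\end{proposition}
\begin{proof}
We may assume $\dim E=j$. Write $\xi=g/|g|$ with $g$ standard Gaussian, and let $g'$ be the projection of $g$ onto $E^\perp$. The event is $|g|^2-\rho^{-2}|g'|^2\geq0$, so its probability is at most
\[
\mathbb E\exp\Big(\frac{|g|^2-\rho^{-2}|g'|^2}{4}\Big)=2^{j/2}\Big(\frac12+\frac1{2\rho^2}\Big)^{-(d-j)/2}\leq2^{d/2}\rho^{d-j}.\qedhere
\]
\end{proof}

\section{The Cost of the Variational Approach}\label{sec:main}

This section has five parts. The first contains the upper bounds, the next three build the hard preferences, and the last proves the lower bounds.

\subsection{Upper Bounds}

The centre of gravity method of Levin~\cite{Levin} and Newman~\cite{Newman} does not need completeness, provided that it may use the cones $\mathscr N_{U^s(x)}(y)$ with $y\neq x$.

\begin{proposition}\label{upper}
Let $\succeq$ be admissible, let $D$ be the diameter of $X$, let $0<\eps<D$ and put $q_0=\lceil3n\ln(D/\eps)\rceil$. An $\eps$-equilibrium can be found deterministically
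\begin{enumerate}
\item with at most $q_0$ comparisons and $q_0$ requests for a non-zero vector of $\mathscr N_{U^s(x)}(y)$, where $x,y\in X$ and $y\notin U^s(x)$;
\item by a normal cone method with $q_0$ queries, if $\succeq$ is complete;
\item by a normal cone method with at most $(1+2D/\eps)^n$ queries.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $V_0=X$. At step $s$, let $y_s$ be the centre of gravity of $V_{s-1}$. Put $x_s=y_s$ if $s=1$ or $y_s\succ x_{s-1}$, and $x_s=x_{s-1}$ otherwise. Then $y_s\notin U^s(x_s)$, so there is a non-zero $y_s^*\in\mathscr N_{U^s(x_s)}(y_s)$. Define
\[
V_s=\{z\in V_{s-1}:\inner{y^*_s}{z-y_s}\leq0\}.
\]
Transitivity gives $U^s(x_s)\subset U^s(x_{s-1})$, so $U^s(x_s)\cap X\subset V_s$ by induction. By Gr\"unbaum's theorem~\cite{Gru}, a hyperplane through the centre of gravity of a convex body leaves at most $2/3$ of its volume on each side. Hence $\vol V_{q_0}<(\eps/D)^n\vol X$. If $y\in X$ and $B(y,\eps)\subset U^s(x_{q_0})$, then $V_{q_0}$ contains $y+(\eps/D)(X-y)$, which is impossible. This proves item~1.

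If $\succeq$ is complete, then $x_s\succeq y_s$. Thus $U^s(x_s)\subset U^s(y_s)$, and any non-zero vector of $N(y_s)$ can serve as $y^*_s$. This proves item~2.

For item~3, query a maximal $\eps$-separated subset of $X$. It has at most $(1+2D/\eps)^n$ points and meets every ball $B(y,\eps)$ with $y\in X$. By transitivity it has a $\succ$-maximal element, which is therefore an $\eps$-equilibrium.
\end{proof}

\begin{remark}
The usual way to turn a vector field $F$ into a preference is to set $U^s(x)=\{y:\inner{F(x)}{y-x}<0\}$. Here $N(x)$ reveals all of $U^s(x)$. Whenever such a relation is transitive, the proof of item~1 therefore solves the game with $q_0$ evaluations of $F$. A lower bound for transitive preferences cannot be obtained in this way.
\end{remark}

\subsection{A Vector Field with Hidden Zeros}

For the rest of the paper, $n\geq8$, $q\geq1$ and $0<\eps\leq1/C$, where $C=2^{256}$. We put
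\[
m=\lfloor n/2\rfloor,\qquad k=n-m,\qquad X=B^m\times B^k,
\]
and we write the points of $\R^n$ as $x=(u,w)\in\R^m\times\R^k$. Our parameters are
\[
r=(2^{28}\eps)^{1/12},\quad L=\frac8{r^2},\quad M=\frac{32L^2}{r},\quad\sigma=\frac r{16L},\quad\delta=2^{k/2}(32r)^{m-3}.
\]
Note that $r\leq2^{-19}$, $M\sigma=16/r^2$ and $\sqrt\eps=r/(8M)$. Since $32r=(2^{88}\eps)^{1/12}$, $m-3\geq(n-7)/2$ and $20\cdot2^{k/2}\leq2^{7(n-7)}$, we have
\begin{equation}\label{delta}
20\,\delta\leq(C\eps)^{(n-7)/24}.
\end{equation}

We say that $f:\R^m\to B^m$ is an \emph{inward field} if it is $L$-Lipschitz and $f(u)=-u/|u|$ for $|u|\geq3/4$. The next result is a variant of the known lower bounds for fixed points. The idea of a field that follows a long hidden path is due to Hirsch \emph{et al.}~\cite{HPV}. We include a proof because we need Euclidean constants that are uniform in both $m$ and $r$.

\begin{proposition}\label{field}
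Assume that $15q^2\delta<1$. Consider a randomized procedure that chooses $u_1,\dots,u_q\in\R^m$, where $u_s$ depends on the seed and on $f(u_1),\dots,f(u_{s-1})$. Then there is an inward field $f$ such that, with probability at least $1-15q^2\delta$, we have $|f(u_s)|=1$ for all $s$.
\end{proposition}
\begin{proof}
\emph{Construction.} Let $J=3q$ and $p_0=0$, and let $p_1,\dots,p_J\in\R^m$ have norm $1/2$. Let $\gamma:\R\to\R^m$ satisfy $\gamma(i)=p_i$, be affine on each $[i-1,i]$, and be constant on $]-\infty,0]$ and on $[J,+\infty[$. This path is $1$-Lipschitz. For $1\leq i\leq J$ define
\[
S_i=[p_{i-1},p_i],\quad d_i(u)=\dist(u,S_i),\quad\chi_i=\max\{4r-d_i,0\},\quad d=\min_id_i.
\]
Where $d<4r$, put
\[
\tau=\frac{\sum_ii\chi_i}{\sum_i\chi_i},\qquad h=\beta\,\gamma(\tau+2-5\alpha),
\]
where $\alpha$ and $\beta$ are the projections of $d/r-1$ and $3-d/r$ onto $[0,1]$. Put $h=0$ elsewhere, so that $h=0$ whenever $d\geq3r$. Finally, let $f(u)$ be the projection of $(h(u)-u)/r$ onto $B^m$.

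Suppose that
\begin{equation}\label{gp}
\dist\big(S_i,\spn\{p_{j-1},p_j\}\big)>8r\quad\mbox{whenever }1\leq j\leq i-2.
\end{equation}
Then non-consecutive segments are more than $8r$ apart. Near any point with $d\leq3r$, we thus have $\tau=i+\chi_{i+1}/(\chi_i+\chi_{i+1})$ for some $i$, and the denominator is at least $r$ at that point. So the pointwise Lipschitz constant of $\tau$ there is at most $1/r$, and that of $h$ is everywhere at most $1/(2r)+1/r+5/r$. Hence $f$ is $L$-Lipschitz. For $|u|\geq3/4$ we have $h(u)=0$, so $f$ is an inward field.

\emph{Location of the zeros.} Still assuming~\eqref{gp}, we claim that $|f(u)|=1$ whenever $\chi_{J-1}(u)=\chi_J(u)=0$. We must show that $|h(u)-u|\geq r$. This is clear if $d\geq r$ and $h(u)$ lies on the path, which covers the cases $r\leq d\leq2r$ and $d\geq3r$. In the remaining cases choose $i$ with $d_i(u)=d$. Then $i\leq J-2$ and $|\tau-i|\leq1$.

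If $d<r$, then $h(u)=\gamma(\tau+2)$ lies on some $S_j$ with $j\geq i+2$, so $|h(u)-u|>7r$. If $2r<d<3r$, then $h(u)=\beta\gamma(\tau-3)$ with $\tau-3\leq i-2$. Either $h(u)=p_0$, which is on the path, or $h(u)\in\spn\{p_{j-1},p_j\}$ for some $1\leq j\leq i-2$, and then $|h(u)-u|>5r$. The claim follows.

\emph{Choice of the path.} Take $p_1,\dots,p_J$ independent and uniform on the sphere of radius $1/2$. Let $E$ be a fixed subspace of dimension at most $2$ and let $i\geq2$. If $\dist(S_i,E)\leq8r$, then one endpoint of $S_i$ is within $16r$ of the span of $E$ and the other endpoint. By Proposition~\ref{ball},
\begin{equation}\label{seg}
\Pr(\dist(S_i,E)\leq8r)\leq2\cdot2^{m/2}(32r)^{m-3}\leq2\delta.
\end{equation}
Let $f_j$ be the field built in the same way from $p_0,\dots,p_j$ only. Run the procedure, answering its $s$-th query by $f_{3s}(u_s)$. In this run $u_s$ is independent of $S_i$ for $i\geq3s-1$. Consider the event that~\eqref{gp} holds and that $\chi_i(u_s)=0$ for all $s$ and all $i\geq3s-1$. By~\eqref{seg}, it fails with probability at most $2\delta(J^2/2+qJ)=15q^2\delta$.

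On this event, only indices $i\leq3s-2$ contribute at $u_s$, so $\tau(u_s)+2\leq3s$ whenever $\tau(u_s)$ is defined. Therefore $f_{3s}(u_s)=f(u_s)$, our run is the true run on $f$, and $|f(u_s)|=1$ by the claim. By Fubini's theorem, we can fix a path for which the event has probability at least $1-15q^2\delta$ over the seed. This probability is positive, so the path satisfies~\eqref{gp}.
\end{proof}

\subsection{Preferences with a Switching Cost}

We now make an arbitrary inward field $f$ part of a normal field of a transitive preference. The player will be able to improve only in directions close to a hidden $k$-dimensional subspace, which is slightly tilted with respect to $\{0\}\times\R^k$. In those directions $f$ is almost constant, so it can be matched with the slope of a concave function.

Fix a unit vector $e\in\R^k$. Given a linear isometry $Q:\R^m\to\R^k$, define, for $x=(u,w)$,
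\begin{align*}
a(x)&=u-\sigma Q^{\top}w,\qquad\qquad\|x\|=22M|a(x)|+4r|w|,\\
\theta(x)&=\min_{b\in\R^m,\ |b|\leq10}\Big\{\inner{Qf(b)+2e}{w}-M\inner{a(x)}{b}+\frac M2|b|^2\Big\}.
\end{align*}
Then $\|\cdot\|$ is a norm, and $\theta$ is concave because it is a minimum of affine functions. The net gain of a switch from $x$ to $y$ is
\[
\Delta(x,y)=\theta(y)-\theta(x)-\|y-x\|.
\]
It is concave in $y$ and satisfies
\begin{equation}\label{tri}
\Delta(x,z)\geq\Delta(x,y)+\Delta(y,z).
\end{equation}
The relation $\Delta(x,y)>0$ is the strict form of the order used in Ekeland's variational principle~\cite{Eke}. We also put
\[
v=(\sigma Q^\top e,e),\qquad\Omega=\{(u,w):\dist(Qf(u),\spn\{w,e\})>32r\}.
\]

\begin{proposition}\label{gain}
For every inward field $f$ and every $Q$, the following hold.
\begin{enumerate}
\item The functions $\theta$, $\|\cdot\|$, $\Delta(x,\cdot)$ and $\Delta(\cdot,y)$ are $33M$-Lipschitz, and $\|\cdot\|\geq2r|\cdot|$.
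\item $\Delta(x,x+tv)>0$ for all $x\in\R^n$ and $t>0$.
\item Let $x=(u,w)$ with $|x|\leq8$, let $\tilde f\in B^m$ satisfy $|\tilde f-f(u)|\leq r$, and let $G=(\tilde f/\sigma,2e)$. Then
\[
\Delta(x,y)\leq\inner G{y-x}-\tfrac12\|y-x\|\quad\mbox{for all }y\in\R^n.
\]
\item If $x\in\Omega$, $x'\in X$ and $|x'-x|\leq\eps$, then there is $y\in X$ such that $\Delta(x',y')\geq\eps$ for all $y'\in B(y,\eps)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $b_x$ attain the minimum that defines $\theta(x)$. For every $z=(z_1,z_2)\in\R^m\times\R^k$,
\begin{equation}\label{super}
\theta(x+z)-\theta(x)\leq\inner{Qf(b_x)+2e}{z_2}+10M|a(z)|.
\end{equation}
In particular,
\begin{equation}\label{lip}
|\theta(x+z)-\theta(x)|\leq3|z_2|+10M|a(z)|.
\end{equation}
Item~1 follows, because $4|z_2|+32M|a(z)|\leq33M|z|$ and $|z|\leq|a(z)|+2|z_2|$.

Since $a(v)=0$, inequality~\eqref{super} at the point $x+tv$, with $z=-tv$, gives $\theta(x+tv)-\theta(x)\geq t$. As $\|v\|=4r<1$, we obtain item~2.

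Now let $|x|\leq8$, so that $|a(x)|\leq10$. Comparing $b_x$ with the competitor $b=a(x)$ gives
\[
\frac M2|b_x-a(x)|^2\leq\inner{Qf(a(x))-Qf(b_x)}{w}\leq8L|b_x-a(x)|.
\]
Hence $|b_x-u|\leq16L/M+8\sigma=r/L$, and
\begin{equation}\label{near}
|f(b_x)-f(u)|\leq r.
\end{equation}
On the other hand, $\inner Gz=\inner{\tilde f}{a(z)}/\sigma+\inner{Q\tilde f+2e}{z_2}$. By~\eqref{super}, \eqref{near} and $1/\sigma\leq M$,
\[
\theta(x+z)-\theta(x)\leq\inner Gz+2r|z_2|+11M|a(z)|=\inner Gz+\tfrac12\|z\|.
\]
This is item~3.

For item~4, write $x=(u,w)$, so that $|u|,|w|\leq1+\eps$. Since $x\in\Omega$, there is a unit vector $\xi\in\R^k$, orthogonal to $w$ and $e$, with $\inner{Qf(u)}\xi>32r$. Put
\[
z=\sqrt\eps\,(\sigma Q^\top\xi,\xi),\qquad\bar y=x+z=(\bar u,\bar w).
\]
We have $|\bar w|^2=|w|^2+\eps$. If $|u|\geq3/4$, then $\inner u{Q^\top\xi}=-|u|\inner{Qf(u)}\xi<0$, and so $|\bar u|^2\leq|u|^2+\eps$. If $|u|<3/4$, then $|\bar u|\leq1$. In all cases $|\bar u|,|\bar w|\leq1+3\eps/2$, so there is $y\in X$ with $|y-\bar y|\leq3\eps$.

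By~\eqref{near} at $\bar y$, we have $|f(b_{\bar y})-f(u)|\leq r+L\sigma\leq2r$. Since $a(z)=0$, inequality~\eqref{super} at $\bar y$, with increment $-z$, yields
\[
\Delta(x,\bar y)\geq\sqrt\eps\,\inner{Qf(b_{\bar y})}\xi-4r\sqrt\eps\geq26r\sqrt\eps.
\]
Let $y'\in B(y,\eps)$. Then $|x'-x|+|y'-\bar y|\leq5\eps$. Using item~1 and $M\eps=r\sqrt\eps/8$, we conclude that
\[
\Delta(x',y')\geq26r\sqrt\eps-165M\eps\geq5r\sqrt\eps\geq\eps.\qedhere
\]
\end{proof}

The vector $G$ in item~3 does not depend on $Q$. This allows us to choose $Q$ after the distribution of the queries is known. Hiding a rotation from a method is a familiar device in oracle complexity, see~\cite{NY}.

\begin{proposition}\label{rotation}
Let $f$ be an inward field. Let $x_s=(u_s,w_s)$, $1\leq s\leq q$, be random points such that, with probability at least $1-15q^2\delta$, we have $|f(u_s)|=1$ for all $s$. Then there is $Q$ such that, with probability at least $1-17q^2\delta$,
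\begin{equation}\label{good}
x_s\in\Omega\mbox{ for all }s,\qquad\Delta(x_j,x_s)<0\mbox{ whenever }x_j\neq x_s.
\end{equation}
\end{proposition}
\begin{proof}
Let $Q$ consist of the first $m$ columns of a uniformly distributed orthogonal $k\times k$ matrix $H$, independent of the points, and condition on the points. If $|f(u_s)|=1$, then $Qf(u_s)$ is uniform on the sphere. By Proposition~\ref{ball}, $\Pr(x_s\notin\Omega)\leq2^{k/2}(32r)^{k-2}\leq\delta$.

Next, let $z=(z_1,z_2)=x_s-x_j\neq0$, and suppose that $\Delta(x_j,x_s)\geq0$ or $\Delta(x_s,x_j)\geq0$. By~\eqref{lip}, $4M|a(z)|\leq|z_2|$. This forces $z_2\neq0$, and $\xi=z_2/|z_2|$ satisfies
\[
\Big|Q^\top\xi-\frac{z_1}{\sigma|z_2|}\Big|\leq\frac1{4M\sigma}\leq r.
\]
Thus $H^\top\xi$ is within $r$ of $\R z_1\times\R^{k-m}$, which has probability at most $2^{k/2}r^{m-1}\leq\delta$. Altogether, \eqref{good} fails with probability at most $(15q^2+q+q^2/2)\delta\leq17q^2\delta$. Fubini's theorem gives the required $Q$.
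\end{proof}

\subsection{Prescribing the Normal Cone}

The relation $\Delta>0$ has a normal vector that is independent of $Q$, but its whole normal cone depends on $Q$. We remove this information by modifying the relation on a small scale. The modified relation will be a unanimity rule for finitely many concave criteria, each of which matters only within a range of values.

A \emph{criterion} is a pair $(\varphi,I)$, where $\varphi:\R^n\to\R$ is concave and $I\subset\R$ is a closed interval. It is \emph{active} at $x$ if $\varphi(x)\in I$. A finite family of criteria defines a relation by declaring $y\succ x$ if, and only if,
\begin{equation}\label{rule}
\varphi(x)\geq t\ \Longrightarrow\ \varphi(y)>t,\qquad\mbox{for every criterion }(\varphi,I)\mbox{ and every }t\in I.
\end{equation}

\begin{proposition}\label{criteria}
Consider a finite family of criteria, and assume that
\begin{enumerate}
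\item at every point of $\R^n$ some criterion is active;
\item $\varphi(x+tv)>\varphi(x)$ for every criterion, every $x\in\R^n$ and every $t>0$.
\end{enumerate}
Then~\eqref{rule} defines an admissible preference. If all the criteria active at $x$ are differentiable at $x$, then $N(x)$ is the convex cone generated by their negative gradients at $x$.
\end{proposition}
\begin{proof}
Transitivity is immediate from~\eqref{rule}, and assumption~1 gives irreflexivity. The set $U^s(x)$ is an intersection of convex sets $\{\varphi>t\}$, and it contains $x+tv$ for all $t>0$. A pair $(x,y)$ violates the criterion $(\varphi,I)$ exactly when $\varphi(y)\leq t\leq\varphi(x)$ for some $t\in I$. This is a closed condition, so $\succ$ is open.

A criterion that is not active at $x$ is satisfied by $(x,y)$ for all $y$ near $x$. Hence, near $x$, the set $U^s(x)$ coincides with
\[
V=\{y:\varphi(y)>\varphi(x)\mbox{ for every criterion active at }x\}.
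\]
Both sets are convex and have $x$ in their closure, so $N(x)=\mathscr N_V(x)$. The inequalities that define $V$ have the Slater point $x+v$. Therefore $\mathscr N_V(x)$ is generated by the negative gradients, by the Kuhn--Tucker theorem~\cite[Section~28]{Rock}.
\end{proof}

Far from $X$ we use two criteria that involve neither $f$ nor $Q$:
\[
\psi_1(x)=\inner ew,\quad I_1=[2,+\infty[\,,\qquad\psi_2(x)=2\inner ew-|x|,\quad I_2=\,]-\infty,-4].
\]
Both are differentiable where they are active, and both increase strictly along $v$, since $|v|<2$. At least one of them is active at each point outside the compact set
\[
Y=\{\psi_1\leq2,\ \psi_2\geq-4\}\subset B(0,8),
\]
and neither is active within distance $1/10$ of $X$.

Fix a Borel map $R:B^m\to B^m$ with finite range that moves each point by at most $r$, and let $\widehat G(x)=(R(f(u))/\sigma,2e)$. Define $\widehat N(x)$ as the convex cone generated by the vectors $-\nabla\psi_i(x)$, for those $\psi_i$ which are active at $x$, together with $-\widehat G(x)$ if $x\in Y$. Note that $\widehat N(x)$ is determined by $x$ and $f(u)$ alone.

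The next result is in the spirit of Alberti's theorem~\cite{Alb}, by which a vector field agrees with a gradient outside a set of small measure.

\begin{proposition}\label{mask}
Let $f$ be an inward field, $Q$ a linear isometry, $\mu$ a finite Borel measure on $\R^n$ and $\eta>0$. Then there are an admissible partial order $\succeq$ and a Borel set $Z$, with $\mu(Z)\leq\eta$, such that
\begin{enumerate}
\item if $x$ and $y$ are within distance $1/10$ of $X$ and $\Delta(x,y)\geq\eta$, then $y\succ x$;
\item if $x\notin Z$ and $y\succ x$, then $\Delta(x,y)>-\eta$;
\item if $x\notin Z$, then $N(x)=\widehat N(x)$.
\end{enumerate}
\end{proposition}
\begin{proof}
By inner regularity, there are pairwise disjoint compact sets $A_0\subset\R^n\setminus Y$ and $A_1,\dots,A_l\subset Y$ such that $\widehat G$ is constant on each of $A_1,\dots,A_l$, and $A=A_0\cup\dots\cup A_l$ satisfies $\mu(\R^n\setminus A)\leq\eta/2$. For $p\in Y$, let $\ell_p(y)=\inner{\widehat G(p)}{y-p}$. By item~3 of Proposition~\ref{gain},
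\begin{equation}\label{tip}
\Delta(p,y)\leq\ell_p(y)-\tfrac12\|y-p\|\quad\mbox{for all }p\in Y\mbox{ and }y\in\R^n.
\end{equation}

For each $p\in Y\cup A_0$, choose $0<c_p<\eta/3$ so small that $\{y:\|y-p\|\leq4c_p\}$ meets no set $A_i$ which does not contain $p$. By avoiding countably many values, we also ensure that $\mu(\{y:\Delta(p,y)=-c_p\})=0$. Let $W_p$ be an open neighbourhood of $p$ all of whose points $x$ satisfy
\[
\Delta(p,x)>-c_p,\qquad\Delta(x,p)>-c_p,\qquad\mbox{and, if }p\in Y,\quad|\ell_p(x)|<c_p.
\]
Cover $Y$ by finitely many $W_p$ with $p\in Y$, cover $A_0$ by finitely many $W_p$ with $p\in A_0$, and let $P$ be the set of the points used. For $\Lambda\geq1$ put
\[
\kappa_p(y)=\Lambda\,(\Delta(p,y)+c_p),\qquad Z_p=\{y:|\kappa_p(y)|\leq c_p\}.
\]
As $\Lambda\to\infty$, each $Z_p$ decreases to a $\mu$-null set. We can therefore fix $\Lambda$ so that
\[
Z=(\R^n\setminus A)\cup\bigcup_{p\in P}Z_p
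\]
has measure at most $\eta$.

Our criteria are $(\psi_1,I_1)$, $(\psi_2,I_2)$ and, for $p\in P$, the pairs $(\varphi_p,[-c_p,c_p])$, where
\[
\varphi_p=\begin{cases}\min\{\ell_p,\kappa_p\},&p\in Y,\\ \kappa_p,&p\in A_0.\end{cases}
\]
For $p\in P\cap Y$, the criterion $\varphi_p$ is active throughout $W_p$. So some criterion is active at every point of $\R^n$. By item~2 of Proposition~\ref{gain}, together with~\eqref{tri} and~\eqref{tip}, the functions $\kappa_p$ and $\ell_p$ increase strictly along $v$. Thus Proposition~\ref{criteria} provides an admissible partial order. We check the three items.

1. The criteria $\psi_1$ and $\psi_2$ are satisfied, because $\psi_1(x)<2$ and $\psi_2(y)>-4$. Let $p\in P$. If $\varphi_p(x)<-c_p$, there is nothing to check. Otherwise $\Delta(p,x)\geq-2c_p$, and~\eqref{tri} gives $\Delta(p,y)\geq\eta-2c_p>c_p$. Hence $\kappa_p(y)>c_p$ and, if $p\in Y$, also $\ell_p(y)>c_p$ by~\eqref{tip}. So $\varphi_p(y)>c_p$, as required.

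2. Since $x\in A$, we have $x\in W_p$ for some $p\in P$, and then $\varphi_p(x)>-c_p$. From $y\succ x$ we get $\varphi_p(y)>-c_p$, which implies $\Delta(p,y)>-2c_p$. By~\eqref{tri},
\[
\Delta(x,y)\geq\Delta(x,p)+\Delta(p,y)>-3c_p>-\eta.
\]

3. Suppose that $\varphi_p$ is active at $x$. Then $\kappa_p(x)\geq-c_p$ and, since $x\notin Z_p$, in fact $\kappa_p(x)>c_p\geq\varphi_p(x)$. It follows that $p\in Y$, that $\varphi_p=\ell_p$ near $x$, and that $\ell_p(x)\leq c_p$ and $\Delta(p,x)>-c_p$. Now~\eqref{tip} gives $\|x-p\|\leq4c_p$. By the choice of $c_p$, the set $A_i$ that contains $x$ also contains $p$. Therefore $x\in Y$ and $\nabla\varphi_p(x)=\widehat G(p)=\widehat G(x)$. Conversely, if $x\in Y$, then some $\varphi_p$ is active at $x$. By Proposition~\ref{criteria}, $N(x)=\widehat N(x)$.
\end{proof}

\subsection{The Lower Bounds}

We begin with methods that see one normal vector at each point. For them, the hard preference has a simple form, and its Lipschitz constants are polynomial in $1/\eps$.

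\begin{theorem}\label{switch}
Let $n\geq8$, $0<\eps\leq1/C$ and $X=B^m\times B^k$. Consider a randomized method that makes $q$ queries, all in $X$, and receives the comparisons and one vector $F(x_s)$ in place of $N(x_s)$. Then there are a concave function $\theta$, a norm $\|\cdot\|$ and a map $F:X\to\R^n$ such that
\begin{enumerate}
\item the preference given by $y\succ x\iff\theta(y)-\theta(x)>\|y-x\|$ is admissible, and $F(x)\in T(x)$ for all $x\in X$;
\item $\theta$, $\|\cdot\|$ and $F$ are $\eps^{-1/2}$-Lipschitz, and $\|\cdot\|\geq\eps^{1/2}|\cdot|$;
\item the method succeeds with probability at most $q^2(C\eps)^{(n-7)/24}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For an inward field $f$ and an isometry $Q$, take $\theta$ and $\|\cdot\|$ as above, and let $F=-G/|G|$, where $G(x)=(f(u)/\sigma,2e)$. Since $|G|\geq2$, the map $F$ has Lipschitz constant at most $L/\sigma\leq M$. As $33M\leq\eps^{-1/2}$ and $2r\geq\eps^{1/2}$, items~1 and~2 follow from~\eqref{tri} and Proposition~\ref{gain}.

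By~\eqref{delta}, item~3 holds for every $f$ and $Q$ unless $20q^2\delta<1$, so assume this inequality. Run the method with the answers $F(x_s)$, declaring all distinct queries incomparable. This run depends only on the seed and the values $f(u_s)$. Choose $f$ by Proposition~\ref{field} and then $Q$ by Proposition~\ref{rotation}. On the event~\eqref{good}, all the answers are correct, so this is the true run. Moreover, by item~4 of Proposition~\ref{gain}, no query is within distance $\eps$ of an $\eps$-equilibrium. The probability of success is thus at most $17q^2\delta$, and~\eqref{delta} gives item~3.
\end{proof}

Our main result allows queries anywhere in $\R^n$ and gives the method the whole normal cone.

\begin{theorem}\label{main}
Let $n\geq8$, $0<\eps\leq1/C$ and $X=B^m\times B^k$. For every randomized normal cone method with $q$ queries, there is an admissible preference on which the method succeeds with probability at most
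\[
q^2(C\eps)^{(n-7)/24}.
\]
\end{theorem}
\begin{proof}
By~\eqref{delta}, we may assume that $20q^2\delta<1$. Run the method with the answers $\widehat N(x_s)$, declaring all distinct queries incomparable, and call this the \emph{simulated run}. It depends only on the seed and the values $f(u_s)$. Choose $f$ by Proposition~\ref{field} and then $Q$ by Proposition~\ref{rotation}. The queries $x_1,\dots,x_q$ of the simulated run satisfy~\eqref{good} with probability at least $1-17q^2\delta$.

As $\eta$ decreases to $0$, the events
\begin{equation}\label{better}
x_s\in\Omega\mbox{ for all }s,\qquad\Delta(x_j,x_s)\leq-\eta\mbox{ whenever }x_j\neq x_s,
\end{equation}
increase to the event~\eqref{good}. Fix $0<\eta\leq\min\{\eps,\delta\}$ such that~\eqref{better} has probability at least $1-18q^2\delta$. Let $\mu$ be the sum of the distributions of $x_1,\dots,x_q$, and take $\succeq$ and $Z$ from Proposition~\ref{mask}. With probability at least $1-19q^2\delta$, condition~\eqref{better} holds and no $x_s$ belongs to $Z$.

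Consider a seed for which this happens. By items~2 and~3 of Proposition~\ref{mask}, distinct queries are incomparable for $\succeq$, and $N(x_s)=\widehat N(x_s)$ for all $s$. By induction on $s$, the true run on $\succeq$ coincides with the simulated run. Now let $x'\in X$ be within distance $\eps$ of some $x_s$. Item~4 of Proposition~\ref{gain} gives $y\in X$ with $\Delta(x',y')\geq\eps\geq\eta$ for all $y'\in B(y,\eps)$. By item~1 of Proposition~\ref{mask}, $B(y,\eps)\subset U^s(x')$. So $x'$ is not an $\eps$-equilibrium, and the method fails for this seed.

The probability of success is therefore at most $19q^2\delta$, and~\eqref{delta} completes the proof.
\end{proof}

\begin{remark}
We have not optimized $C$ or the exponent. For success with probability $1/2$, the exponent of $1/\eps$ is $(n-7)/48$ in Theorem~\ref{main} and $n$ in Proposition~\ref{upper}, and we do not determine its exact value. Note also that the scale of the modification in Theorem~\ref{main} depends on the method. Unlike Theorem~\ref{switch}, that theorem gives no uniform modulus of continuity for the hard preferences.
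\end{remark}

Comparing the upper and lower bounds shows that dropping completeness exponentiates the number of queries.

\begin{corollary}
There is an absolute constant $c>0$ with the following property. Let $n\geq8$, $0<\eps\leq C^{-2}$ and $X=B^m\times B^k$. Let $q(n,\eps)$ be the least number of queries with which some normal cone method succeeds, with probability at least $1/2$, on every admissible preference. Then
\[
(1/\eps)^{cn}\leq q(n,\eps)\leq(7/\eps)^n.
\]
On complete admissible preferences, $\lceil3n\ln(3/\eps)\rceil$ queries suffice.
\end{corollary}
\begin{proof}
The upper bounds follow from Proposition~\ref{upper}, since $X$ has diameter less than $3$. Theorem~\ref{main}, with $C\eps\leq\sqrt\eps$ and $n-7\geq n/8$, gives $q(n,\eps)\geq2^{-1/2}\eps^{-n/768}\geq\eps^{-n/1000}$.
\end{proof}

\end{document}
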